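\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\PD}{\Sym^{n}_{++}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\setlist[enumerate]{leftmargin=2.5em,itemsep=0.3ex}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
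\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Exact Transfer of Self-Concordance and Compatibility to
Trace Functions, with Sharp Constants for the Perturbed $q$-Tsallis Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monteiro and da Silva identified $q=2$ as the threshold for self-concordance
of the log-det barrier perturbed by a multiple of $\tr X^{1-q}$. We replace
this statement about one family by exact criteria for all trace functions
$\tr g(X)$ with $g$ convex and of class $C^3$. No matrix monotonicity or
operator convexity is assumed.

We first prove that $\tr g(X)$ has the same self-concordance constant as $g$,
in every dimension. This removes the factor $22$ from a theorem of Pe\~na and
Sendov. We then prove that $\beta$-compatibility, in the sense of Nesterov and
Nemirovski, passes from $g$ to $\tr g(X)$ for all $g$ if and only if
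$\beta\notin(2/3,1)$. The proof splits an arbitrary Hermitian direction, at the
level of traces, into a positive and a negative semidefinite one.

It follows that $-\log\det X+\eta\tr g(X)$ is self-concordant for all
$\eta\ge0$ if and only if $-3g''\le xg'''\le6g''$, and that
$-\log(t-\tr g(X))-\log\det X$ is self-concordant if and only if
$|xg'''|\le3g''$. For the Tsallis family we obtain the optimal constant for
every $q>1$, and an epigraph barrier whose parameter is independent of $\eta$
and of any compact set.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 90C22, 90C25, 90C51, 15A18, 47A56

\section{Introduction}\label{sec:intro}

Interior-point methods for the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{X\in\Sym^n}\ \langle C,X\rangle\quad\text{s.t.}\quad
\mathcal A(X)=b,\quad X\succeq0,
\end{equation}
owe their complexity bounds to the self-concordance of $-\log\det X$
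\cite{nn}. This barrier is the trace function $\tr g(X)$ of
$g(x)=-\log x$. Other choices of $g$ arise when one changes the geometry of the
barrier, or adds a spectral penalty to the objective.

\subsection{Motivation}

Two inequalities decide whether Newton's method can handle such a function.
Self-concordance allows it to be minimised directly. Compatibility with the
cone gives a barrier for its epigraph. Both are easy to test for the scalar
function $g$. For $\tr g(X)$ they must also be tested in directions that do not
commute with $X$. The general results known to us either lose a constant
factor or require $g$ to be operator convex. Neither kind can locate an exact
threshold for a general $g$.

\subsection{The perturbed $q$-Tsallis barrier}

Monteiro and da Silva \cite{ms} introduced
\begin{equation}\label{eq:phi}
\boxed{\ \phi_{q,\eta}(X)=-\log\det X+\frac{\eta}{q-1}\bigl[\tr X^{1-q}-n\bigr]\ }
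\qquad(q>1,\ \eta\ge0).
\end{equation}
Their main theorem states that $\phi_{q,\eta}$ is self-concordant when
$q\le2$, and is not when $q>2$ and $\eta>0$. For $q>2$ it gives a sufficient
condition for the scalar inequality on a bounded spectral domain. It also
asserts a barrier parameter $O(n)$ on compact sets. The passage from scalars
to matrices in \cite{ms} rests on the claim, not proved there, that the worst
direction has rank one in the eigenbasis of $X$. The barrier parameter is
computed in the direction $H=X$ only.

\subsection{Contributions}

\paragraph{(C1) Self-concordance.}
For every convex $g\in C^3$, the functions $g$ and $\tr g$ have the same
self-concordance constant (Theorem~\ref{thm:sc}). This determines all
convex trace perturbations of log-det that are self-concordant at every weight
(Corollary~\ref{cor:pert}). It also gives the optimal constant of
$\phi_{q,\eta}$ for all $q$, $\eta$, $n$ and all upper spectral bounds
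(Corollary~\ref{cor:tsallis}).

\paragraph{(C2) Compatibility.}
Our principal result is that $\beta$-compatibility passes from $g$ to $\tr g$
without loss for every $\beta\notin(2/3,1)$, and for no other $\beta$
(Theorem~\ref{thm:comp}). The counterexamples are the Tsallis powers with
$1<q<2$. The range $\beta\ge1$, which is the one used to build barriers, is
fully covered. We deduce necessary and sufficient conditions for
self-concordance of the natural barriers of the epigraph of $\tr g$ and of its
conic hull (Corollary~\ref{cor:epi}).

\paragraph{(C3) Complexity.}
For every $q>1$, the epigraph of $\phi_{q,\eta}$ has an explicit barrier with
parameter $1+n\max\{1,(q+1)^2/9\}$. It yields an iteration bound that does not
require the iterates to stay in a compact subset of the open cone
(Theorem~\ref{thm:complexity}).

\section{Related work}\label{sec:related}

\paragraph{Self-concordant spectral functions.}
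Tun\c{c}el asked whether self-concordance passes from a symmetric function on
$\R^n$ to the associated spectral function. Pe\~na and Sendov \cite{ps} treated
the separable case. They showed that a self-concordant barrier $g$ gives a
$22$-self-concordant function $\tr g$, so that $22^2\tr g$ is a standard
barrier. Theorem~\ref{thm:sc} replaces $22$ by $1$. We do not treat general
nonseparable functions.

\paragraph{Matrix monotonicity and operator convexity.}
Faybusovich and Tsuchiya \cite{ft} proved that $\tr g(X)-\log\det X$ is
self-concordant when $g'$ is matrix monotone. Coey, Kapelevich and Vielma
\cite{ckv} gave conic barriers for the same class. Faybusovich and Zhou
\cite{fz} proved compatibility when $-g$ is matrix monotone. Their result
applies to $x^{1-q}$ for $1<q\le2$, so it already implies the positive part of
the theorem of \cite{ms}. Fawzi and Saunderson \cite{fs} covered all operator
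convex functions and their perspectives. He, Saunderson and Fawzi \cite{hsf}
weakened the hypothesis to operator convexity along lines. The last three
papers also treat functions that are not of the form $\tr g$. For $\tr g$,
however, all these hypotheses force $g$ to be analytic. Our conditions involve
three derivatives and are necessary as well as sufficient.

\paragraph{Tracial joint spectral measures.}
Hein\"avaara \cite{hein} represented $\tr g(X+tH)$ as a positive integral of
the function $(x^2g')'$ along scalar lines, extending Stahl's theorem
\cite{stahl}. Rey-Bellet \cite{rb} used this measure to obtain Stieltjes
representations of order $p$ for $\tr(X+tH)^{-p}$. For a pure power covered by
one of these representations, the sharp compatibility bound follows by
differentiating under the integral. We claim no novelty for those cases. For
general $g$, that route needs an inequality for $(x^2g')'$, which is a
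condition on five derivatives of $g$.

\paragraph{Spectral shift and spectral interpolation.}
The measures in Section~\ref{app:comp} are infinitesimal versions of
higher-order spectral shift measures; see \cite{ds} for the use of splines in
that theory. Lemma~\ref{lem:pos} is a form of the third-order case of
\cite[Cor.~1.2]{hein}. Studying a Hermitian pencil through its complex
eigenvalue branches is also central to \cite{stahl,hein}. Lemma~\ref{lem:lift}
converts a bound on the spectral radius into a norm bound by an analytic
similarity. That idea comes from the spectral commutant lifting theory of
Bercovici, Foias and Tannenbaum \cite{bft}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For an open interval $J$, let $\Sym^n(J)$ be the set of real symmetric
$n\times n$ matrices with spectrum in $J$, and let $\PD=\Sym^n((0,\infty))$.
All results also hold for complex Hermitian matrices, and the proofs are
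written for that case. The operator and Frobenius norms are $\norm\cdot_2$ and
$\norm\cdot_\Frob$. We write $D^kF(x)[h]$ for the $k$th derivative of
$F(x+th)$ at $t=0$, and $\sigma(f)$ for $\int f\,d\sigma$. Divided differences
are $f[a,b]$ and $f[a,b,c]$. Finally, $y_+=\max\{y,0\}$ and $h_s(y)=(y-s)_+$.

\subsection{Self-concordance and compatibility}

\begin{definition}[\cite{nn}]
Let $F$ be a convex $C^3$ function on an open convex set $Q$.
\begin{enumerate}[label=(\roman*)]
\item $F$ is \emph{$M$-self-concordant} if
$|D^3F(x)[h]|\le2M(D^2F(x)[h])^{3/2}$ for all $x$, $h$. It is
\emph{self-concordant} if this holds with $M=1$.
\item $F$ is a \emph{$\nu$-barrier} if it is self-concordant, tends to
$+\infty$ at $\partial Q$, and satisfies $(DF(x)[h])^2\le\nu D^2F(x)[h]$.
\item $F$ is \emph{$\beta$-compatible} with its domain if
$|D^3F(x)[h]|\le3\beta D^2F(x)[h]$ whenever $x\in Q$ and
$x\pm h\in\overline Q$.
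\end{enumerate}
\end{definition}

The function $-\log\det X$ is an $n$-barrier. For $c\ge1$, $c$ times a
$\nu$-barrier is a $c\nu$-barrier.

\begin{theorem}[Nesterov--Nemirovski \cite{nn,nesterov}]\label{thm:nn}
Suppose a linear objective has bounded sublevel sets on the domain of a
$\nu$-barrier. Started near the central path, short-step path-following
reduces its bound on the optimality gap from $\eps_0$ to $\eps\le\eps_0/2$ in
$O(\sqrt\nu\log(\eps_0/\eps))$ Newton steps, with an absolute constant.
\end{theorem}

\subsection{Spectral functions and matrix calculus}

We use two classical facts.

\begin{lemma}[Daleckii--Krein]\label{lem:dk}
If $g\in C^3(J)$, then $G(X)=\tr g(X)$ is $C^3$ on $\Sym^n(J)$. In an
orthonormal eigenbasis of $X$, with eigenvalues $\lambda_i$, we have
$DG(X)[H]=\sum_ig'(\lambda_i)H_{ii}$ and
\[
D^2G(X)[H]=\sum_{i,j}g'[\lambda_i,\lambda_j]\,|H_{ij}|^2,\qquad
D^3G(X)[H]=2\sum_{i,j,l}g'[\lambda_i,\lambda_j,\lambda_l]\,H_{ij}H_{jl}H_{li}.
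\]
\end{lemma}

\begin{lemma}[Hermite--Genocchi]\label{lem:hg}
Let $B_{ab}$ and $B_{abc}$ be the laws of a convex combination of the indicated
nodes, with weights uniformly distributed on the simplex. Then
\[
f[a,b]=B_{ab}(f'),\qquad 2f[a,b,c]=B_{abc}(f'').
\]
These formulas remain valid for piecewise smooth $f$ of class $C^0$ and $C^1$
respectively, if no break point is a node. The measures are point masses when
all nodes coincide. Otherwise they are absolutely continuous, and $B_{abc}$ has
density $2h_s[a,b,c]$ at $s\notin\{a,b,c\}$.
\end{lemma}

\section{Trace functions and the Tsallis family}\label{sec:barrier}

From now on $g\in C^3(J)$ is convex and $G(X)=\tr g(X)$. By
Lemma~\ref{lem:dk}, $G$ is convex. The barrier \eqref{eq:phi} corresponds to
$g(x)=-\log x+\eta(x^{1-q}-1)/(q-1)$. With $u=\eta x^{1-q}$, this function
satisfies
\begin{equation}\label{eq:ders}
xg'=-(1+u),\qquad x^2g''=1+qu,\qquad x^3g'''=-\bigl(2+q(q+1)u\bigr).
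\end{equation}

\begin{proposition}[Barrier parameter in all directions]\label{prop:nu}
For $X\in\PD$ and $u_i=\eta\lambda_i^{1-q}$,
\[
\max_{H\ne0}\frac{(D\phi_{q,\eta}(X)[H])^2}{D^2\phi_{q,\eta}(X)[H]}
=\sum_{i=1}^n\frac{(1+u_i)^2}{1+qu_i}\le n+\eta\tr X^{1-q}.
\]
\end{proposition}

\begin{proof}
Discard the nonnegative off-diagonal terms of $D^2G$ and apply Cauchy--Schwarz.
This bounds the ratio by $\sum_ig'(\lambda_i)^2/g''(\lambda_i)$, with equality
at $H=\diag(g'(\lambda_i)/g''(\lambda_i))$. Now use \eqref{eq:ders} and $q>1$.
\end{proof}

This elementary formula settles the question about general directions left
open in \cite{ms}. For $\eta>0$ it is unbounded near the boundary of the cone,
which is why Section~\ref{sec:alg} works with the epigraph.

\section{Self-concordance theorem}\label{sec:sc}

\begin{theorem}[Exact transfer of self-concordance]\label{thm:sc}
Let $n\ge1$ and $M\ge0$. Then $G$ is $M$-self-concordant on $\Sym^n(J)$ if and
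only if $g$ is $M$-self-concordant on $J$. If $g$ is a $\nu$-barrier, then $G$
is an $n\nu$-barrier.
\end{theorem}

\begin{corollary}[All admissible perturbations of log-det]\label{cor:pert}
Let $J=(0,\infty)$ and $n\ge1$. The function $-\log\det X+\eta\tr g(X)$ is
self-concordant on $\PD$ for every $\eta\ge0$ if and only if
\[
-3g''(x)\le xg'''(x)\le6g''(x)\qquad(x>0).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sc}, the condition is
$|\eta x^3g'''-2|\le2(1+\eta x^2g'')^{3/2}$ for all $x$ and $\eta$. Where
$g''=0$, it says that $g'''=0$. Elsewhere put $\theta=xg'''/g''$. The condition
becomes $|\theta v-2|\le2(1+v)^{3/2}$ for all $v\ge0$. By convexity of the
right-hand side, the bound on $2-\theta v$ holds exactly when $\theta\ge-3$.
With $t=\sqrt{1+v}$, the bound on $\theta v-2$ holds exactly when
\[
\theta\le\inf_{t>1}\frac{2(1+t^3)}{t^2-1}
=\inf_{t>1}2\Bigl(t+\frac1{t-1}\Bigr)=6.\qedhere
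\]
\end{proof}

For $g=x^{1-q}$ we have $xg'''=-(q+1)g''$. The threshold $q=2$ of \cite{ms} is
thus the left endpoint in Corollary~\ref{cor:pert}. The right endpoint is
attained by $x^8$.

\begin{corollary}[Optimal constant of $\phi_{q,\eta}$]\label{cor:tsallis}
Let $q>1$, $\eta>0$, $0<\Lambda\le\infty$ and $n\ge1$. The least $M$ for which
$\phi_{q,\eta}$ is $M$-self-concordant on $\Sym^n((0,\Lambda))$ is
\[
M=\frac{(q+1)t_*^2-(q-1)}{2t_*^3},\qquad
t_*=\max\Bigl\{1+q\eta\Lambda^{1-q},\ \frac{3(q-1)}{q+1}\Bigr\}^{1/2}.
\]
\begin{enumerate}[label=(\roman*)]
\item \textbf{Whole cone.} If $\Lambda=\infty$, then $M=1$ for $q\le2$, and
$M^2=(q+1)^3/(27(q-1))$ for $q\ge2$. Thus $M^2\phi_{q,\eta}$ is self-concordant
on $\PD$ for every $q>1$, and no smaller positive multiple is.
\item \textbf{Bounded spectrum.} For $q>2$, $\phi_{q,\eta}$ is self-concordant
on $\Sym^n((0,\Lambda))$ if and only if
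\[
4\sqrt{1+q\eta\Lambda^{1-q}}\ \ge\ q-1+\sqrt{(q-1)(q+7)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
As in \cite{ms}, put $t=\sqrt{1+qu}$. By \eqref{eq:ders},
\[
\frac{|g'''|}{2(g'')^{3/2}}=r(t):=\frac{(q+1)t^2-(q-1)}{2t^3},
\qquad r'(t)=\frac{3(q-1)-(q+1)t^2}{2t^4}.
\]
Here $t^2$ ranges over $(1+q\eta\Lambda^{1-q},\infty)$, so $\sup r=r(t_*)$.
Theorem~\ref{thm:sc} gives the formula and (i). Part (ii) follows from the
factorisation $2t^3(1-r(t))=(t-1)\bigl(2t^2-(q-1)t-(q-1)\bigr)$, found in
\cite{ms}.
\end{proof}

\subsection{Proof strategy}

We interpolate $f=g'$ at three points by a M\"obius map and apply Rolle's
theorem twice. This gives
$|f[a,b,c]|\le M(f[a,b]f[b,c]f[c,a])^{1/2}$, with no loss in the constant.
The matrix inequality then reduces to $\tr A^3\le\norm A_\Frob^3$. Details are
in Section~\ref{app:sc}.

\section{Compatibility theorem}\label{sec:comp}

A function $g$ on $(0,\infty)$ is $\beta$-compatible exactly when
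$|xg'''|\le3\beta g''$. We allow different upper and lower bounds, because the
conic barrier below needs them.

\begin{theorem}[Exact transfer of compatibility]\label{thm:comp}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lossless regime.} Let $J\subseteq(0,\infty)$,
$\gamma_-\in[0,2]\cup[3,\infty)$ and $\gamma_+\ge0$. Suppose that
\[
-\gamma_-\,g''(x)\le xg'''(x)\le\gamma_+\,g''(x)\qquad(x\in J).
\]
If $X\in\Sym^n(J)$ and $-\kappa_-X\preceq H\preceq\kappa_+X$ with
$\kappa_\pm\ge0$, then
\begin{equation}\label{eq:comp}
D^3G(X)[H]\le\max\{\gamma_-\kappa_-,\ \gamma_+\kappa_+\}\,D^2G(X)[H].
\end{equation}
\item \textbf{Obstruction.} Let $2<\gamma<3$ and $g(x)=x^{2-\gamma}$, so that
$xg'''=-\gamma g''$. There are real $2\times2$ matrices $X\succ0$ and
$-X\preceq H\preceq0$ with $D^3G(X)[H]>\gamma D^2G(X)[H]$.
\end{enumerate}
In particular, for $\beta\ge0$, the $\beta$-compatibility of $g$ on
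$(0,\infty)$ is equivalent to that of $\tr g$ on $\PD$, for all $g$ and $n$,
if and only if $\beta\notin(2/3,1)$.
\end{theorem}

\begin{corollary}[Natural epigraph barriers]\label{cor:epi}
Let $J=(0,\infty)$ and $c\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For each $n\ge1$, the function
\[
-\log\bigl(t-\tr g(X)\bigr)-c\log\det X
\]
is self-concordant if and only if $|xg'''|\le3\sqrt c\,g''$ on $J$. It is then
a $(1+cn)$-barrier.
\item The function
\[
-\log\bigl(t-w\tr g(X/w)\bigr)-c\log w-c\log\det X
\]
is self-concordant for all $n$ if and only if
$(xg''')^2+(xg'''+3g'')^2\le9c\,(g'')^2$ on $J$. It is then a
$(1+c+cn)$-barrier. For $c=1$ the condition reads $-3g''\le xg'''\le0$.
\end{enumerate}
\end{corollary}

\begin{remark}[Beyond operator convexity]
For $c=1$, the condition in (ii) says only that $g''$ is nonincreasing and
$x^3g''$ is nondecreasing. An example is $g(x)=\sqrt{1+x^2}$, for which
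$xg'''/g''=-3x^2/(1+x^2)$. It has branch points at $\pm\ii$, so it is not
operator convex on any interval. Its conic barrier nevertheless has parameter
$n+2$.
\end{remark}

\begin{remark}[Bach's condition]
Suppose that $|g'''|\le\gamma g''$ on $\R$, as in \cite{bach}. Then
$|D^3G(X)[H]|\le\gamma\norm H_2D^2G(X)[H]$. Indeed, choose $R>\norm X_2$ and
translate $g$ and $X$ by $N>R$. Apply \eqref{eq:comp} on $(N-R,N+R)$ with
$\gamma_\pm=\max\{3,\gamma(N+R)\}$ and $\kappa_\pm=\norm H_2/(N-R)$, and let
$N\to\infty$.
\end{remark}

\subsection{Proof strategy}

We write $D^2G$ and $D^3G$ as integrals against two measures that do not depend
on $g$. For $H\succeq0$, a one-sided bound on $xg'''/g''$ makes $g''$ a mixture
of truncated powers. A divided-difference identity controls the effect of the
truncation (Lemma~\ref{lem:window}). For indefinite $H$, taking the positive and
negative parts of $H$ would produce cross terms. We instead factor a
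characteristic polynomial and realise each factor by new matrices with a
semidefinite direction (Proposition~\ref{prop:split}). The theorem is proved in
Section~\ref{app:comp}, and Corollary~\ref{cor:epi} in Section~\ref{app:epi}.

\section{Path-following algorithm}\label{sec:alg}

The point with parameter $\mu>0$ on the Tsallis central path of \eqref{eq:sdp}
solves
\begin{equation}\label{eq:lift}
\min_{t,\;X\succ0}\ \langle C,X\rangle+\mu t\quad\text{s.t.}\quad
\mathcal A(X)=b,\quad t\ge\phi_{q,\eta}(X).
\end{equation}

\begin{theorem}[Iteration complexity]\label{thm:complexity}
Let $q>1$, $\eta>0$ and $c_q=\max\{1,(q+1)^2/9\}$. For $c\ge1$, the function
\[
-\log\bigl(t-\phi_{q,\eta}(X)\bigr)-c\log\det X
\]
is self-concordant if and only if $c\ge c_q$. For $c=c_q$ it is a
$(1+c_qn)$-barrier. Suppose that the feasible set of \eqref{eq:sdp} is bounded
and meets $\PD$. Then short-step path-following with this barrier, started near
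its central path, reduces the gap bound for \eqref{eq:lift} from $\eps_0$ to
$\eps\le\eps_0/2$ in $O(q\sqrt n\log(\eps_0/\eps))$ Newton steps, with an
absolute constant.
\end{theorem}

\begin{proof}
By \eqref{eq:ders}, $|xg'''|/g''=(2+q(q+1)u)/(1+qu)$, whose supremum over
$u>0$ is $q+1$. Apply Corollary~\ref{cor:epi}(i). The sublevel sets in
\eqref{eq:lift} are bounded, because $\phi_{q,\eta}$ is bounded below on bounded
sets. Hence Theorem~\ref{thm:nn} applies.
\end{proof}

For $q\le2$, the barrier property also follows from \cite{fz,fs}. The theorem
concerns the path of the epigraph barrier. It makes no claim about the
predictor--corrector method of \cite{ms}.

\section{Conclusion and outlook}\label{sec:conclusion}

The threshold found in \cite{ms} is an instance of two general facts.
\begin{enumerate}
\item Self-concordance passes from $g$ to $\tr g$ with the same constant.
\item So does $\beta$-compatibility, except when $2/3<\beta<1$.
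\end{enumerate}
In the exceptional range, Theorem~\ref{thm:comp} places the worst matrix
constant in $(\beta,1]$, and we have not determined it. We also leave open the
analogue of Theorem~\ref{thm:comp} for compatibility with the matrix interval
$0\preceq X\preceq I$.

\section{Proof details for Theorem~\ref{thm:sc}}\label{app:sc}

\subsection{A three-point mean value theorem}

\begin{lemma}\label{lem:mvt}
Let $f\in C^2(J)$ with $f'>0$, and let $a<b<c$ lie in $J$. There is
$\xi\in(a,c)$ with
\[
\frac{f[a,b,c]}{\sqrt{f[a,b]\,f[b,c]\,f[c,a]}}=\frac{f''(\xi)}{2f'(\xi)^{3/2}}.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the real M\"obius map that agrees with $f$ at $a$, $b$, $c$. It
is a homeomorphism of the projective line. It therefore maps $[a,c]$ onto the
arc from $f(a)$ to $f(c)$ through $f(b)$, which is $[f(a),f(c)]$. So $\ell$ is
finite and increasing on $[a,c]$. Normalise it to have determinant $1$ and
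denominator $w(x)=\alpha x+\alpha_0>0$ on $[a,c]$. Then
\[
\ell[x,y]=\frac1{w(x)w(y)},\qquad \ell[a,b,c]=\frac{-\alpha}{w(a)w(b)w(c)}.
\]
Hence the left-hand side in the lemma equals $-\alpha$.

By Rolle's theorem, $f'=\ell'=w^{-2}$ at a point of $(a,b)$ and at a point of
$(b,c)$. Thus $(f')^{-1/2}-w$ has two zeros, and its derivative vanishes at some
$\xi$ between them. This says that $-\alpha=f''(\xi)/(2f'(\xi)^{3/2})$.
\end{proof}

\subsection{From the scalar to the matrix inequality}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Necessity follows by taking $X=xI$ and $H=e_1e_1^\top$.

Conversely, let $g$ be $M$-self-concordant. So is $g+\eps x^2$ for $\eps>0$,
and the desired inequality passes to the limit $\eps\to0$. We may therefore
assume $g''>0$. For $f=g'$, Lemma~\ref{lem:mvt} gives
\[
|f[a,b,c]|\le M\sqrt{f[a,b]\,f[b,c]\,f[c,a]}
\]
for distinct nodes, and by continuity for all nodes. Define a real symmetric
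matrix by $A_{ij}=f[\lambda_i,\lambda_j]^{1/2}|H_{ij}|$. By Lemma~\ref{lem:dk},
\[
|D^3G(X)[H]|\le2M\tr A^3\le2M\norm A_\Frob^3=2M\bigl(D^2G(X)[H]\bigr)^{3/2}.
\]
If $g$ is a $\nu$-barrier, then
$|DG(X)[H]|\le\sqrt\nu\sum_ig''(\lambda_i)^{1/2}|H_{ii}|
\le(n\nu D^2G(X)[H])^{1/2}$. Finally, $G$ tends to $+\infty$ at the boundary,
because $g$ does and $g$ is bounded below on bounded sets.
\end{proof}

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

\subsection{Reduction to two measures}

Let $Y$ and $K$ be Hermitian matrices of the same size. Work in an orthonormal
eigenbasis of $Y$, with eigenvalues $y_i$. The \emph{measures of the pair}
$(Y,K)$ are
\[
\sigma_2=\sum_{i,j}|K_{ij}|^2B_{y_iy_j},\qquad
\sigma_3=\sum_{i,j,l}K_{ij}K_{jl}K_{li}\,B_{y_iy_jy_l}.
\]
They are real, and supported in the convex hull of $\spec Y$. Clearly
$\sigma_2\ge0$. The total variation of $\sigma_k$ is at most $\norm K_\Frob^k$;
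for $k=3$, apply $\tr A^3\le\norm A_\Frob^3$ to $A=(|K_{ij}|)$. Put
$R(z)=(zI-Y)^{-1}K$. Lemma~\ref{lem:hg} and the residue theorem give
\begin{equation}\label{eq:contour}
\sigma_k(f^{(k-1)})=\frac{(k-1)!}{2\pi\ii}\oint f(z)\tr R(z)^k\,dz
\qquad(k=2,3)
\end{equation}
for every polynomial $f$, where the contour is a large circle.

\begin{lemma}[Inversion]\label{lem:inv}
Let $X\in\Sym^n(J)$ with $J\subseteq(0,\infty)$. Put $Y=X^{-1}$,
$K=X^{-1/2}HX^{-1/2}$ and
\[
\omega(y)=y^{-2}g''(1/y),\qquad
\psi(y)=y\omega'(y)+2\omega(y)=-y^{-3}g'''(1/y).
\]
Then $D^2G(X)[H]=\sigma_2(\omega)$ and $D^3G(X)[H]=-\sigma_3(\psi)$.
\end{lemma}

\begin{proof}
Let $\Omega(y)=-g'(1/y)$, so that $\Omega'=\omega$ and $(y\Omega)''=\psi$.
Substituting $y_i=1/\lambda_i$ in the divided differences gives
\[
\Omega[y_i,y_j]=\lambda_i\lambda_j\,g'[\lambda_i,\lambda_j],\qquad
(y\Omega)[y_i,y_j,y_l]=-\lambda_i\lambda_j\lambda_l\,
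g'[\lambda_i,\lambda_j,\lambda_l],
\]
first for distinct nodes and then by continuity. Since
$H_{ij}=(\lambda_i\lambda_j)^{1/2}K_{ij}$, the claim follows from
Lemmas~\ref{lem:dk} and~\ref{lem:hg}.
\end{proof}

\subsection{Semidefinite directions}

For $s\notin\spec Y$ define
\[
d_K(s)=2\sum_{i,j,l}h_s[y_i,y_j,y_l]\,K_{ij}K_{jl}K_{li}.
\]
This is the density of the absolutely continuous part of $\sigma_3$. It
vanishes outside the convex hull of $\spec Y$. We also write
$\tau=\sigma_2-\sigma_3$.

\begin{lemma}[Positivity]\label{lem:pos}
If $K\succeq0$, then $d_K\ge0$, and $\sigma_3\ge d_K(s)\,ds$ as measures.
\end{lemma}

\begin{proof}
If $a$, $b$, $c$ lie on one side of $s$, then $h_s[a,b,c]=0$. If $s$ separates
$a$ from $b$ and $c$, then $h_s[a,b,c]=|a-s|/((a-b)(a-c))$. Let the vector
$\xi_i$ have $j$th entry $K_{ji}/(y_i-y_j)$ if $s$ separates $y_i$ from $y_j$,
and $0$ otherwise. By cyclic symmetry,
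\[
d_K(s)=6\sum_i|y_i-s|\,\xi_i^*K\xi_i\ge0.
\]
The singular part of $\sigma_3$ consists of an atom of mass $\tr(PKP)^3\ge0$ at
each eigenvalue of $Y$, where $P$ is the corresponding eigenprojection.
\end{proof}

\begin{lemma}[Window inequality]\label{lem:window}
Let $0\preceq K\preceq I$, $s\notin\spec Y$ and $r\ne s$. Let $U$ be the open
interval with endpoints $r$ and $s$. Then
\begin{equation}\label{eq:window}
\tau\bigl(|y-r|\one_U\bigr)\ge-\frac{(s-r)^2}{3}\,d_K(s).
\end{equation}
\end{lemma}

\begin{proof}
By continuity in $r$ we may assume $r\notin\spec Y$. After translating $Y$, and
reflecting it if necessary, we have $r=0<s$. Put $\chi(y)=\min\{y_+,s\}$ and
$f(y)=y\chi(y)^2$. All nodes below avoid $0$ and $s$, so formulas for distinct
nodes extend to coincident ones by continuity. Write $\chi_a=\chi(a)$.

\textbf{A three-point identity.}
We have $|a|\chi_a=a\chi_a$ and $a+|a|=2\chi_a(1+h_s(a)/s)$. Therefore
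\[
|a|(\chi_a-\chi_b)(\chi_a-\chi_c)
=f(a)-a(\chi_a\chi_b+\chi_b\chi_c+\chi_c\chi_a)
+2\chi_a\chi_b\chi_c\Bigl(1+\frac{h_s(a)}s\Bigr).
\]
Divide by $(a-b)(a-c)$ and sum cyclically. Second divided differences of affine
functions vanish, so
\begin{equation}\label{eq:three}
\sum_{\mathrm{cyc}}|a|\,\chi[a,b]\,\chi[a,c]
=f[a,b,c]+\frac2s\,\chi_a\chi_b\chi_c\,h_s[a,b,c].
\end{equation}

\textbf{A two-point inequality.}
We claim that $(|a|+|b|)\chi[a,b]\le\chi_a+\chi_b$. Equality holds if
$\min\{a,b\}<0$. For $0<a<b$ the claim is equivalent to $a\chi_b\le b\chi_a$,
which holds because $\chi(y)/y$ is nonincreasing. Multiplying by
$\chi[a,b]\ge0$ gives
\begin{equation}\label{eq:two}
(|a|+|b|)\,\chi[a,b]^2\le(\chi^2)[a,b].
\end{equation}

\textbf{Summation.}
Define the Hermitian matrices $Z=(\chi[y_i,y_j]K_{ij})$ and
$\widehat K=\chi(Y)^{1/2}K\chi(Y)^{1/2}\succeq0$. Let
$S=2\sum_{i,j,l}f[y_i,y_j,y_l]K_{ij}K_{jl}K_{li}$. By \eqref{eq:three},
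\[
6\tr(|Y|ZKZ)=S+\frac2s\,d_{\widehat K}(s).
\]
Lemma~\ref{lem:pos} for $\widehat K$, the bound $K\preceq I$, and
\eqref{eq:two} now give
\[
S\le6\tr(|Y|Z^2)
=3\sum_{i,j}(|y_i|+|y_j|)\,\chi[y_i,y_j]^2|K_{ij}|^2
\le3\sum_{i,j}(\chi^2)[y_i,y_j]\,|K_{ij}|^2
=6\sigma_2(y\one_U).
\]
On the other hand, $f+2s^2h_s$ is $C^1$, with second derivative $6y\one_U$.
Hence $6\sigma_3(y\one_U)=S+2s^2d_K(s)$, and \eqref{eq:window} follows.
\end{proof}

\begin{lemma}[Truncated powers]\label{lem:trunc}
Let $Y\succ0$, $0\preceq K\preceq I$, $s>0$ and $s\notin\spec Y$. Then
\begin{align}
\gamma\,\tau(y^p\one_{y<s})+s^{p+1}d_K(s)&\ge0
&&\text{for } p=\gamma-2,\quad\gamma\in[0,2]\cup[3,\infty),\label{eq:ta}\\
\gamma\,\tau(y^p\one_{y>s})+s^{p+1}d_K(s)&\ge0
&&\text{for } p=-\gamma-2,\quad\gamma\ge0.\label{eq:tb}
\end{align}
\end{lemma}

\begin{proof}
Recall that $d_K(s)\ge0$. For $\gamma=3$, \eqref{eq:ta} is \eqref{eq:window}
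with $r=0$. For $\gamma>3$ we have $p>1$ and
\[
y^p\one_{y<s}=\int_0^sp(p-1)r^{p-2}\,(y-r)\one_{r<y<s}\,dr,\qquad
\int_0^sp(p-1)r^{p-2}(s-r)^2\,dr=\frac{2s^{p+1}}{\gamma-1}.
\]
Integrating \eqref{eq:window} proves \eqref{eq:ta}, since
$2\gamma\le3(\gamma-1)$.

Next let $0\le\gamma\le2$, so that $p\le0$. Using \eqref{eq:window} with its
second endpoint below $r$ and below $\spec Y$ shows that $\tau((r-y)_+)\ge0$ for
all $r$. The function $v(y)=(y^p-s^{p-1}y)_+$ is convex on $(0,\infty)$ and
vanishes for $y\ge s$. It is therefore a positive mixture of the functions
$(r-y)_+$, and $\tau(v)\ge0$. Since $y^p\one_{y<s}=v+s^{p-1}y\one_{y<s}$,
\eqref{eq:window} with $r=0$ gives $\tau(y^p\one_{y<s})\ge-s^{p+1}d_K(s)/3$.
This implies \eqref{eq:ta}.

Finally, for $p=-\gamma-2$,
\[
y^p\one_{y>s}=\int_s^\infty p(p-1)r^{p-2}\,(r-y)\one_{s<y<r}\,dr,\qquad
\int_s^\infty p(p-1)r^{p-2}(r-s)^2\,dr=\frac{2s^{p+1}}{\gamma+1}.
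\]
Integrating \eqref{eq:window} proves \eqref{eq:tb}, since
$2\gamma\le3(\gamma+1)$.
\end{proof}

\begin{proposition}[Semidefinite case]\label{prop:psd}
Let $\spec Y\subseteq L=[a,b]\subset(0,\infty)$ and
$0\preceq K\preceq\kappa I$. Let $\omega\in C^1(L)$ be nonnegative, and put
$\psi=y\omega'+2\omega$.
\begin{enumerate}[label=(\alph*)]
\item If $\psi\le\gamma\omega$ with $\gamma\in[0,2]\cup[3,\infty)$, then
$\sigma_3(\psi)\le\gamma\kappa\,\sigma_2(\omega)$.
\item If $-\psi\le\gamma\omega$ with $\gamma\ge0$, then
$-\sigma_3(\psi)\le\gamma\kappa\,\sigma_2(\omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The case $\kappa=0$ is trivial, so by homogeneity we take $\kappa=1$.

(a) Write $\omega=y^pm$ with $p=\gamma-2$. Then $\psi=\gamma\omega+y^{p+1}m'$,
so $m'\le0$ and $m(y)=m(b)+\int_L\one_{y<s}|m'(s)|\,ds$. By Fubini's theorem
and Lemma~\ref{lem:pos},
\begin{align*}
\gamma\sigma_2(\omega)-\sigma_3(\psi)
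&=\gamma\,\tau(y^pm)+\sigma_3(y^{p+1}|m'|)\\
&\ge m(b)\,\gamma\,\tau(y^p)
+\int_L|m'(s)|\bigl[\gamma\,\tau(y^p\one_{y<s})+s^{p+1}d_K(s)\bigr]ds.
\end{align*}
The integral is nonnegative by \eqref{eq:ta}. So is the first term, by
\eqref{eq:ta} with $s>b$.

(b) Write $\omega=y^pm$ with $p=-\gamma-2$. Then
$\psi=-\gamma\omega+y^{p+1}m'$, so $m'\ge0$. In the same way,
\[
\gamma\sigma_2(\omega)+\sigma_3(\psi)\ge m(a)\,\gamma\,\tau(y^p)
+\int_Lm'(s)\bigl[\gamma\,\tau(y^p\one_{y>s})+s^{p+1}d_K(s)\bigr]ds.
\]
Both terms are nonnegative by \eqref{eq:tb}, the first by taking $0<s<a$.
\end{proof}

\subsection{Splitting an indefinite direction}

We need two published results. Here $\operatorname{Im}W=(W-W^*)/(2\ii)$.
\begin{itemize}[leftmargin=2em]
\item \emph{Matrix Fej\'er--Riesz theorem} \cite{rr}. A matrix trigonometric
polynomial that is positive definite on the unit circle equals $E^*E$ there,
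for a matrix polynomial $E$ that is invertible on the closed unit disc.
\item \emph{Matrix Nevanlinna representation} \cite{gt}. If $W$ is holomorphic
on the upper half-plane and $\operatorname{Im}W\preceq0$, then
\begin{equation}\label{eq:nev}
W(z)=A_0-A_1z+\int_\R\Bigl(\frac1{z-y}+\frac y{1+y^2}\Bigr)\Sigma(dy).
\end{equation}
Here $A_0$ is Hermitian, $A_1=-\lim_{t\to\infty}W(\ii t)/(\ii t)\succeq0$, and
$\Sigma$ is a locally finite positive semidefinite matrix measure, recovered
from $W$ by Stieltjes inversion.
\end{itemize}

\begin{lemma}[Lifting]\label{lem:lift}
Let $\pi_z$ be a monic polynomial of fixed positive degree, with coefficients
holomorphic for $\operatorname{Im}z>0$ and all roots in the open lower
half-plane. Then $\pi_z$ is the characteristic polynomial of a holomorphic
matrix function $W(z)$ with $\operatorname{Im}W(z)\preceq0$.
\end{lemma}

\begin{proof}
Let $A(z)$ be the companion matrix of $\pi_z$, and let
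$F=(A+\ii I)(A-\ii I)^{-1}$. Its spectral radius is less than $1$ everywhere.
Using a conformal map, regard $F$ as a function on the unit disc.

Fix $0<r<1$ and put $F_r(\zeta)=F(r\zeta)$. By compactness, the series
$P=\sum_{j\ge0}(F_r^*)^jF_r^j$ converges uniformly on $|\zeta|=1$. It satisfies
$P\succeq I$ and $P-F_r^*PF_r=I$. A sufficiently close Fej\'er mean
$\widetilde P$ of $P$ therefore satisfies $\widetilde P\succ0$ and
$\widetilde P\succ F_r^*\widetilde PF_r$. Factor $\widetilde P=E^*E$ by the
Fej\'er--Riesz theorem. Then $T_r=EF_rE^{-1}$ is holomorphic near the closed
disc. We have $\norm{T_r}_2\le1$ on the circle, and hence inside it.

By Montel's theorem, $T_r$ converges locally uniformly along a sequence
$r\to1$. The limit $T$ satisfies $\norm T_2\le1$ and has the same
characteristic polynomial as $F$. In particular $I-T$ is invertible. The
inverse Cayley transform $W=-\ii(I+T)(I-T)^{-1}$ has characteristic polynomial
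$\pi_z$, and
$\operatorname{Im}W=-(I-T^*)^{-1}(I-T^*T)(I-T)^{-1}\preceq0$.
\end{proof}

\begin{proposition}[Splitting]\label{prop:split}
Let $\spec Y$ lie in a compact interval $L$. Let $K$ be invertible, with
$-\kappa_-I\preceq K\preceq\kappa_+I$ and $\kappa_\pm\ge0$. There are two
sequences of Hermitian pairs $(Y_N^\pm,K_N^\pm)$ with
\[
\spec Y_N^\pm\subseteq L,\qquad 0\preceq K_N^\pm\preceq\kappa_\pm I,
\]
whose measures satisfy, for every $f\in C(L)$,
\[
\sigma_{2,N}^+(f)+\sigma_{2,N}^-(f)\to\sigma_2(f),\qquad
\sigma_{3,N}^+(f)-\sigma_{3,N}^-(f)\to\sigma_3(f).
\]
\end{proposition}

\begin{proof}
\textbf{Separation of the eigenvalues.}
Let $z\in\CC\setminus L$, and let $m$ be an eigenvalue of $R(z)$ with unit
eigenvector $v$. Then $m\ne0$ and $Kv=m(zI-Y)v$. Hence
\begin{equation}\label{eq:m}
m=\frac{v^*Kv}{z-y},\qquad y=v^*Yv\in L,\qquad v^*Kv\in\R\setminus\{0\}.
\end{equation}
Fix $z_0\notin L$. The compact convex set $z_0-L$ misses $0$. So there is
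$\alpha\in\CC$ with $\operatorname{Re}(\alpha(z-y))>0$ for all $y\in L$ and all
$z$ near $z_0$. For such $z$, the number $\operatorname{Re}(\alpha/m)$ is nonzero
and has the sign of $v^*Kv$. This sign is therefore independent of the choice
of $v$; call it the \emph{type} of $m$. Near $z_0$, the two types are separated
by a fixed line that no eigenvalue meets.

Let $\pi_z$ be the monic polynomial whose roots are the eigenvalues of positive
type, with algebraic multiplicity. By the separation just shown, it has
holomorphic coefficients and constant degree on the connected set
$\CC\setminus L$. By \eqref{eq:m}, its roots are real for real $z$, lie in the
open lower half-plane for $\operatorname{Im}z>0$, and tend to $0$ as
$|z|\to\infty$. For real $z\to+\infty$, the type of $m$ is its sign, and
$zR(z)\to K$. So the roots, multiplied by $z$, converge to the positive
eigenvalues of $K$. If there are none, take $K_N^+=0$ and skip the next two
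steps.

\textbf{Realisation of the positive factor.}
Take $W$ from Lemma~\ref{lem:lift} and represent it by \eqref{eq:nev}. Its trace
is the sum of the roots of $\pi_z$. This sum vanishes at infinity, so
$\tr A_1=0$. It extends holomorphically, with real values, across
$\R\setminus L$, so $\tr\Sigma$ vanishes there by Stieltjes inversion. By
semidefiniteness, $A_1=0$ and $\Sigma$ is supported in $L$. Thus
\[
W(z)=A_2+\int_L\frac{\Sigma(dy)}{z-y}
\]
with $A_2$ Hermitian. This formula extends $W$ to $\CC\setminus L$, where its
characteristic polynomial is still $\pi_z$. Let $z\to+\infty$. All eigenvalues
of $A_2$ are zero, so $A_2=0$. The eigenvalues of $\Sigma(L)=\lim zW(z)$ are then
the positive eigenvalues of $K$.

\textbf{Discretisation.}
Partition $L$ into intervals $L_1,\dots,L_N$ of equal length, and choose
$t_j\in L_j$. Let $V_N$ be the block column with blocks $\Sigma(L_j)^{1/2}$, and
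put
\[
Y_N^+=\diag(t_1I,\dots,t_NI),\qquad K_N^+=V_NV_N^*.
\]
Since $V_N^*V_N=\Sigma(L)$, we have $0\preceq K_N^+\preceq\kappa_+I$ and
$\norm{K_N^+}_\Frob\le\norm K_\Frob$. For $R_N^+(z)=(zI-Y_N^+)^{-1}K_N^+$,
cyclicity of the trace gives
\[
\tr R_N^+(z)^k=\tr\Bigl(\sum_j\frac{\Sigma(L_j)}{z-t_j}\Bigr)^k
\longrightarrow\tr W(z)^k
\]
locally uniformly off $L$. The limit is the sum of the $k$th powers of the
eigenvalues of positive type.

\textbf{Recombination.}
Apply the same construction to $(Y,-K)$ to obtain $(Y_N^-,K_N^-)$. Replacing $K$
by $-K$ negates every eigenvalue of $R(z)$ and exchanges the two types. Hence
\[
\tr R_N^+(z)^k+(-1)^k\tr R_N^-(z)^k\longrightarrow\tr R(z)^k
\]
locally uniformly off $L$. By \eqref{eq:contour}, the claimed limits hold for
polynomials. The total variations are at most $\norm K_\Frob^k$, so the limits
hold on all of $C(L)$.
\end{proof}

\subsection{Completion of the proof}

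\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\textbf{Part (i).}
Take $Y$, $K$, $\omega$ and $\psi$ from Lemma~\ref{lem:inv}. Choose a
nondegenerate compact interval $L\subset\{1/x:x\in J\}$ containing $\spec Y$.
The hypotheses become
\[
\omega\ge0,\qquad-\gamma_+\omega\le\psi\le\gamma_-\omega\quad\text{on }L,
\qquad-\kappa_-I\preceq K\preceq\kappa_+I.
\]
We may assume that $K$ is invertible. Otherwise replace $H$ by $H+\eps X$ and
$\kappa_+$ by $\kappa_++\eps$, and let $\eps\downarrow0$.

Take the pairs from Proposition~\ref{prop:split}. Apply
Proposition~\ref{prop:psd}(b) to $(Y_N^+,K_N^+)$ and
Proposition~\ref{prop:psd}(a) to $(Y_N^-,K_N^-)$. This gives
\begin{align*}
-\sigma_{3,N}^+(\psi)+\sigma_{3,N}^-(\psi)
&\le\gamma_+\kappa_+\,\sigma_{2,N}^+(\omega)
+\gamma_-\kappa_-\,\sigma_{2,N}^-(\omega)\\
&\le\max\{\gamma_-\kappa_-,\gamma_+\kappa_+\}
\bigl(\sigma_{2,N}^+(\omega)+\sigma_{2,N}^-(\omega)\bigr).
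\end{align*}
Letting $N\to\infty$ and using Lemma~\ref{lem:inv} yields \eqref{eq:comp}.

\textbf{Part (ii).}
Put $p=\gamma-2\in(0,1)$. Then $\omega=p(p+1)y^p$ and $\psi=\gamma\omega$. Let
$v=(\sqrt{1-\delta},\sqrt\delta)^\top$, and consider the pair
$Y=\diag(1,\eps)$, $K=vv^\top$. On $[0,1]$, the measures $B_{1,0}$ and
$B_{1,1,0}$ have densities $1$ and $2y$. So at $\eps=0$,
\[
\sigma_2(y^p)=1-2\delta+\frac{2\delta}{p+1}+O(\delta^2),\qquad
\sigma_3(y^p)=1-3\delta+\frac{6\delta}{p+2}+O(\delta^2).
\]
It follows that
\[
\sigma_3(y^p)-\sigma_2(y^p)=\frac{p(1-p)}{(p+1)(p+2)}\,\delta+O(\delta^2).
\]
Fix a small $\delta>0$ for which this is positive. By continuity it stays
positive for some $\eps>0$. Put $X=Y^{-1}$ and $H=-X^{1/2}vv^\top X^{1/2}$.
Then $-X\preceq H\preceq0$, and Lemma~\ref{lem:inv} applied to $-H$ gives
\[
D^3G(X)[H]=\gamma\sigma_3(\omega)>\gamma\sigma_2(\omega)=\gamma D^2G(X)[H].
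\]

\textbf{The final assertion.}
Compatibility of $G$ always implies that of $g$: take $X=xI$ and
$H=xe_1e_1^\top$. For $\beta\notin(2/3,1)$, the converse is part (i) applied to
$\pm H$, with $\gamma_\pm=3\beta$ and $\kappa_\pm=1$. For $\beta\in(2/3,1)$,
the converse fails by part (ii) with $\gamma=3\beta$.
\end{proof}

\section{Proof of Corollary~\ref{cor:epi}}\label{app:epi}

The sufficiency part of the next lemma is due to Nesterov and Nemirovski
\cite{nn}; see also \cite[Thm.~5.4.4]{nesterov}. We give the proof because we
also need necessity.

\begin{lemma}\label{lem:epi}
Let $\Phi$ be a $\nu$-barrier with positive definite Hessian, and let $F$ be
convex and $C^3$ on the same domain. Then $\Psi(t,x)=-\log(t-F(x))+\Phi(x)$ is
self-concordant if and only if
\begin{equation}\label{eq:crit}
|D^3F(x)[h]|\le3\,D^2F(x)[h]\,\bigl(D^2\Phi(x)[h]\bigr)^{1/2}
\qquad\text{for all }x,h.
\end{equation}
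In that case $\Psi$ is a $(1+\nu)$-barrier.
\end{lemma}

\begin{proof}
Fix a point $(t,x)$ and a direction $(\dot t,h)$, and denote directional
derivatives by primes. Put $\theta=1/(t-F(x))$, $\rho=\theta(F'-\dot t)$,
$a=\theta F''$ and $\varphi=\sqrt{\Phi''}$. Then
\[
\Psi'=\rho+\Phi',\qquad\Psi''=\rho^2+a+\varphi^2,\qquad
\Psi'''=2\rho^3+3\rho a+\theta F'''+\Phi'''.
\]
The convex function $2z^{3/2}$ lies above its tangent at
$z=(|\rho|+\varphi)^2$. Hence
\begin{equation}\label{eq:tangent}
2(\Psi'')^{3/2}\ge2|\rho|^3+3|\rho|a+3\varphi a+2\varphi^3,
\end{equation}
with equality when $a=2|\rho|\varphi$. Since $|\Phi'''|\le2\varphi^3$,
\eqref{eq:crit} implies self-concordance. Also
$|\Psi'|\le|\rho|+\sqrt\nu\,\varphi\le((1+\nu)\Psi'')^{1/2}$. Both terms of
$\Psi$ are convex, hence bounded below on bounded sets. Along any sequence
tending to a boundary point, either $\Phi\to+\infty$ or $t-F\to0$. So $\Psi$ is
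a $(1+\nu)$-barrier.

Conversely, let $\Psi$ be self-concordant, and fix $x$ and $h\ne0$. By choosing
$t$ and $\dot t$, we can make $\theta>0$ arbitrary and $\rho=a/(2\varphi)$.
Equality in \eqref{eq:tangent} then gives
$\theta F'''+\Phi'''\le3\varphi\theta F''+2\varphi^3$. Divide by $\theta$ and
let $\theta\to\infty$. Doing the same for $-h$ yields \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epi}]
Write $K=X^{-1/2}HX^{-1/2}$ and $\kappa=\norm K_2\le\norm K_\Frob$.

\textbf{Part (i).}
For $\Phi=-c\log\det X$, condition \eqref{eq:crit} reads
\[
|D^3G(X)[H]|\le3\sqrt c\,\norm K_\Frob\,D^2G(X)[H].
\]
Taking $X=xI$ and $H=xe_1e_1^\top$ shows that the scalar condition is
necessary. It is sufficient by \eqref{eq:comp}, applied to $\pm H$ with
$\gamma_\pm=3\sqrt c\ge3$ and $\kappa_\pm=\kappa$.

\textbf{Part (ii).}
Let $F(w,X)=wG(X/w)$ and $\Phi=-c\log w-c\log\det X$. By homogeneity, it is
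enough to check \eqref{eq:crit} at $w=1$. For a direction $(\delta,H)$, put
$\widetilde H=H-\delta X$. Expanding
\[
F(1+s\delta,X+sH)=(1+s\delta)\,G\Bigl(X+\frac{s}{1+s\delta}\widetilde H\Bigr)
\]
to third order in $s$ gives $F''=D^2G(X)[\widetilde H]\ge0$ and
$F'''=D^3G(X)[\widetilde H]-3\delta F''$. Moreover
$\Phi''=c(\delta^2+\norm K_\Frob^2)$.

For $n=1$, cancel $\widetilde H^2$ in \eqref{eq:crit} and use continuity. We get
\[
|xg'''K-(xg'''+3g'')\delta|\le3\sqrt c\,g''\sqrt{K^2+\delta^2}
\qquad\text{for all }(K,\delta)\in\R^2,
\]
which is the stated scalar condition. So that condition is necessary.

Conversely, the scalar condition is equivalent to
$-(\gamma+3)g''\le xg'''\le\gamma g''$, where $\gamma\ge0$ solves
$\gamma^2+(\gamma+3)^2=9c$. For any $n$ we have
$-(\kappa+\delta)_+X\preceq\widetilde H\preceq(\kappa-\delta)_+X$. Apply
\eqref{eq:comp} with $\gamma_-=\gamma+3$ and $\gamma_+=\gamma$, and then
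Cauchy--Schwarz:
\[
F'''\le\max\bigl\{(\gamma+3)\kappa+\gamma\delta,\ \
\gamma\kappa-(\gamma+3)\delta,\ \ -3\delta\bigr\}\,F''
\le3\sqrt c\,\sqrt{\kappa^2+\delta^2}\;F''.
\]
The same bound for the opposite direction gives \eqref{eq:crit}, and
Lemma~\ref{lem:epi} completes the proof.
\end{proof}

\end{document}
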